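# How Low Can the False-Selection-Rate Go? A Sharp Limit for Clean Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knockoffs-SPR was proposed to select clean samples from $n$ noisily labeled ones while keeping the False-Selection-Rate (FSR) below any prescribed level. We determine which levels any method can reach. We assume that the true labels come from a linear classifier on $p$ fixed features, and that each label is independently replaced by a uniformly random wrong one, with an unknown probability of at most $\bar\rho$. Power is measured under symmetric noise of rate $\rho$. For worst-case features, with $p\to\infty$ and $p\le n^\alpha$ for some $\alpha<1/2$, the critical level is

$$q^*=\frac{p\log(n/p)}{2(1-\rho)J\,n},$$

where $J$ is an explicit constant. We construct features on which every selector with FSR at most $q$ returns a nonempty set with probability at most $(1+o(1))q/q^*+o(1)$. Discarding data therefore does not lower the critical level, even if only one sample must be kept. Conversely, for all features with $p=o(n)$, some selector has FSR at most $(1+o(1))q^*$ and keeps almost all clean samples. This selector uses $\rho$ and $\bar\rho$ and is not computationally efficient. Separately, we show that the FSR theorem of Knockoffs-SPR fails in the Gaussian model used in its proof.

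## 1 Introduction

A common way to learn from noisy labels is to keep the samples that look correctly labeled and to train on those. It is natural to expect that a more cautious rule, which keeps fewer samples, can always deliver a cleaner set. We ask how far this can go: *how clean a subset can be guaranteed from noisy labels alone?*

**Preliminary.** Wang, Fu and Sun [1] measure the quality of a selection by its FSR, the expected fraction of wrong labels among the selected samples. They start from the linear relation between the last-layer features of a network and the labels. Their method, Knockoffs-SPR, combines Scalable Penalized Regression (SPR) [2] with a knockoff filter [3] that compares each label with a permuted one. Their Theorem 2 asserts FSR control at every level $q$, with no restriction on the set of noisy samples. Their threshold permits nonempty selections at levels of order $1/n$, whatever the feature dimension.

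**The critical level.** We grant that some linear classifier is exactly right on every sample. Even then, nearby classifiers can explain the observed labels equally well. For prediction, this ambiguity is known to cause errors of order $p\log(n/p)/n$ [4]. That bound does not transfer to selection, because a selector may drop every sample that it doubts. A lower bound for selection must leave *every* sample in doubt at once. We construct features that do this, and prove that the resulting constant is optimal.

**Contributions.**

- **A lower bound.** In the model and range of $p$ stated above, there are features on which not even one sample can be reliably selected at a level below $q^*$ (Theorem 1).
- **A matching selector.** Level $(1+o(1))q^*$ is attainable with recall tending to one, for all features with $p=o(n)$ (Theorem 2). In the range of Theorem 1, this gives the whole limiting curve of worst-case recall against level (Corollary 3).
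- **A counterexample.** In the Gaussian model of [1], with exact regression coefficients, the limiting FSR of Knockoffs-SPR is at least a positive constant that does not depend on $q$ (Proposition 4).

**Organization.** Section 2 gives the model and the lower bound, and Section 3 gives the selector. Section 4 returns to Knockoffs-SPR. Section 5 discusses related work and Section 6 concludes. All proofs are in the appendices.

## 2 The Limit of Clean Sample Selection

### 2.1 Problem Setup

There are $c$ classes and a fixed feature matrix $X\in\mathbb R^{n\times p}$ with nonzero rows $x_i$. Let $\mathcal H=\mathcal H(X)$ be the set of labelings that a linear layer can produce:

$$\mathcal H=\{h\in[c]^n:\ \exists\,\beta\in\mathbb R^{p\times c}\text{ with }x_i^\top\beta_{h_i}>x_i^\top\beta_k\text{ for all }i\text{ and all }k\ne h_i\}.$$

We work with this classification model directly. In [1] it is approximated by a Gaussian regression on one-hot labels.

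Put $\theta=1/(c-1)$. Let $\pi_k^r$ be the law on $[c]$ with mass $1-r$ on class $k$ and mass $r\theta$ on each other class. The observed labels are independent, with

$$y_i\sim\pi_{h_i}^{\rho_i},\qquad h\in\mathcal H,\quad \rho_1,\dots,\rho_n\in[0,\bar\rho]. \tag{1}$$

Both $h$ and the rates $\rho_i$ are unknown. The choice $\bar\rho=1$ allows an arbitrary set of noisy samples.

A *selector* is a possibly randomized map from $y$ to a set $\hat{\mathcal C}\subseteq[n]$. It may depend on $X$ and has unlimited computing power. It is *$q$-valid* if, under every law of the form (1),

$$\mathrm{FSR}=\mathbb E\left[\frac{\#\{i\in\hat{\mathcal C}:y_i\ne h_i\}}{|\hat{\mathcal C}|\vee1}\right]\le q .$$

To measure power, fix $0<\rho<(c-1)/c$ with $\rho\le\bar\rho$, and put $a=1-\rho$ and $b=\rho\theta$. Then $a>b$. For $f\in\mathcal H$, let $\mathbb P_f$ be the law (1) with $h=f$ and all $\rho_i=\rho$. The *recall* is

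$$\mathrm{Rec}(f)=\frac{\mathbb E_f\,\#\{i\in\hat{\mathcal C}:y_i=f_i\}}{an}.$$

**The constant.** Put $\tau=\min(\bar\rho,1-b)$. For classes $j\ne k$, define

$$\omega_{jk}(y)=\frac{\pi_k^\tau(y)}{\pi_j^\rho(y)},\qquad J=\frac{\mathrm{KL}(\pi_k^\tau\,\|\,\pi_j^\rho)}{\tau},\qquad q^*=\frac{p\log(n/p)}{2aJn}. \tag{2}$$

By symmetry, $J$ does not depend on $j$ and $k$. We assume that $c\ge3$, or that $c=2$ and $\bar\rho<1-\rho$. This is equivalent to $J>0$. The two extreme cases are

$$J=\frac{a-b}{\rho}\log\frac ab\quad(\bar\rho=\rho),\qquad\quad J=\log\frac{\theta a+(1-\theta)b}{a^\theta b^{1-\theta}}\quad(\bar\rho=1).$$

For ten classes and 40% noise, these are about $3.6$ and $0.58$.

**Notation.** The parameters $c,\rho,\bar\rho$ are fixed, and limits are taken as $n\to\infty$. We write $\mathrm{dist}$ for the Hamming distance.

### 2.2 Features That Leave Every Sample in Doubt

We build a labeling $f$ and a random alternative that changes the true class of order $p\log(n/p)$ *planted* samples.

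The construction has constants $\varepsilon,s\in(0,1)$ and integers $m,G\ge2$, chosen in Appendix A. Let

$$D_s=\frac1s\log\sum_y\pi_k^\tau(y)\,\omega_{jk}(y)^s .$$

Then $D_s\ge\tau J$, and $D_s\to\tau J$ as $s\downarrow0$. Set

$$B=\Big\lfloor\frac p{2G+3m}\Big\rfloor,\qquad N=\lfloor(n/p)^{1-\varepsilon}\rfloor,\qquad L=\Big\lfloor\frac{\log N}{D_s}\Big\rfloor,$$

$$M=\Big\lceil\frac n{(c-1)BGNL}\Big\rceil,\qquad R=\lfloor M/L^m\rfloor,\qquad U=mRL^{m-1}.$$

**Step i): Samples.** Give each *block* $e\in[B]$ a class $j(e)$, cycling through $[c]$. The samples are the tuples

$$(e,k,l,v,t,w),\qquad k\in[c]\setminus\{j(e)\},\quad l\in[G],\quad v\in[N],\quad t\in[L],\quad w\in[M].$$

There are at least $n$ tuples, and we keep any $n$ of them. Samples with the same $(e,k)$ form a *group*, and those with the same $(e,k,l)$ form a *row*. The labeling $f$ gives class $j(e)$ to all of block $e$.

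**Step ii): Features.** Write $v'=v+kN$. Each block has its own $2G+3m$ coordinates, in which a sample of that block has the entries

$$v'^2+w^2,\qquad \big(\mathbf 1\{l=l_0\},\ v'\mathbf 1\{l=l_0\}\big)_{l_0\in[G]},\qquad (wt^d)_{0\le d<m},\qquad (t^d)_{0\le d\le2m-2}. \tag{3}$$

All its other coordinates are zero. The entry $t^0$ is the indicator of the block, so $f\in\mathcal H$.

**Step iii): Planting.** Independently for each group, draw $\xi_1,\dots,\xi_G$ uniformly from $[N]$, and draw a polynomial $g(t)=\sum_{d<m}g_dt^d$. Here $g_1,\dots,g_{m-1}$ are uniform on $[R]$, and $g_0$ is uniform on $\{1-U,\dots,M\}$. All draws are independent, and $\zeta$ denotes the whole collection.

A sample of the group is planted if $v=\xi_l$ and $w=g(t)$. Thus each row has at most $L$ planted samples. The labeling $h^\zeta$ gives class $k$ to the planted samples of group $(e,k)$ and agrees with $f$ elsewhere.

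To see that $h^\zeta\in\mathcal H$, give class $j(e)$ the score $0$ on block $e$. Give each other class $k$ the score

$$\tfrac12-(v'-kN-\xi_l)^2-(w-g(t))^2, \tag{4}$$

where $\xi$ and $g$ are those of group $(e,k)$. This score is linear in the features (3). It equals $1/2$ on the planted samples of that group and is at most $-1/2$ on the rest of the block.

The two squares in (4) play different roles. Each $\xi_l$ costs two coordinates and supplies entropy $\log N$, enough to hide $L$ planted samples. On its own it would plant fixed bundles of $L$ samples, and a selector could discard the few bundles whose labels look suspicious. The polynomial scatters the bundles, so that every sample belongs to many plausible ones. It is shared by $G\gg m$ rows, which makes its cost in dimension negligible.

### 2.3 The Lower Bound

**Theorem 1 (Lower bound).** *Fix $0<\alpha<1/2$ and $\eta>0$, and let $p\to\infty$ with $p\le n^\alpha$. For all large $n$ there are $X\in\mathbb Z^{n\times p}$ and $f\in\mathcal H(X)$ such that, for every $q$, every $q$-valid selector satisfies*

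$$\mathbb P_f(\hat{\mathcal C}\ne\emptyset)\le(1+\eta)\frac q{q^*}+\eta .$$

The proof is in Appendix A. The bound holds even for a selector designed with $f$ and $\rho$ in hand. When $\bar\rho=\rho$, the proof uses validity only under symmetric noise of the known rate $\rho$. The one-hot matrix of $f$ lies exactly in the column span of $X$, so $\mathbb P_f$ is an ideal case for the regression in [1].

## 3 Controlled Selection at the Critical Level

### 3.1 The Selector

Let $p=o(n)$ and $u=\log(n/p)$. With $C$ the constant of Lemma 8 in Appendix B, put

$$K=Cpu,\qquad d_0=\lceil u^2K\rceil,\qquad K_0=\tfrac12(c-1)pu+Cp\log(d_0/p).$$

Then $d_0=o(n)$ and $\theta K_0=(1+o(1))pu/2$. By that lemma, $|\mathcal H|\le e^K$, and at most $e^{K_0}$ members of $\mathcal H$ lie within distance $d_0$ of any given member.

The selector uses small constants $\epsilon,\delta>0$ and a prior $\mu$ on $\mathcal H$. Let $\mathbb P_\mu$ be the law under which $f\sim\mu$ and $y\sim\mathbb P_f$. Validity will not depend on the choice of $\mu$.

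**Step i): Fitting a pilot.** Put each index into a set $I$ independently with probability $1/u$. Let $\hat f\in\mathcal H$ agree with as many labels in $I$ as possible, with ties broken by a fixed rule.

**Step ii): Forming candidates.** Visit the indices outside $I$ in increasing order. Call $i$ *trusted* if

$$\mathbb P_\mu\big(f_i\ne\hat f_i\ \big|\ I,\ y_I,\ \text{the labels visited before }i\big)\le\delta .$$

This decision does not use $y_i$. Let $T$ be the trusted set, and let $\mathcal C_0=\{i\in T:y_i=\hat f_i\}$.

**Step iii): Checking all rival labelings.** For $h\in\mathcal H$, compute

$$A(h)=\sum_{i\in T:\ h_i\ne\hat f_i}\log\omega_{\hat f_ih_i}(y_i).$$

Return $\mathcal C_0$ if

$$|\mathcal C_0|\ge(1-\epsilon)an\qquad\text{and}\qquad\max_{h\in\mathcal H}A(h)\le\frac{1+\epsilon}{1-\epsilon}K_0. \tag{5}$$

Otherwise return the empty set.

### 3.2 Analysis of the Selector

**Validity.** If $h$ is the true labeling, each expected false selection adds at least $J/\theta$ to the mean of $A(h)$. Passing (5) therefore limits the number of false selections to about $\theta K_0/J$.

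**Power.** Under $\mathbb P_\mu$, a rival labeling obtains a large value of $A(h)$ only by chance, and only rivals near $\hat f$ matter. Their number is controlled by the Upper Bound Theorem for polytopes. This is the source of the factor $1/2$ in $q^*$, and it matches the two coordinates spent on each $\xi_l$ in (3).

**Removing the prior.** The minimax theorem turns these selectors, one for each $\mu$, into a single selector with high recall for every $f$.

### 3.3 FSR Control and Optimality

**Theorem 2 (Attainability).** *Fix $\eta>0$ and let $p=o(n)$. For all large $n$ and every $X\in\mathbb R^{n\times p}$ with nonzero rows, there is a $(1+\eta)q^*$-valid selector with $\mathrm{Rec}(f)\ge1-\eta$ for all $f\in\mathcal H(X)$.*

Define the best recall that can be guaranteed at level $q$ as

$$\mathcal R_{n,p}(q)=\inf_X\ \sup_{q\text{-valid selectors}}\ \min_{f\in\mathcal H(X)}\mathrm{Rec}(f).$$

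**Corollary 3 (Sharp limit).** *Let $p\to\infty$ with $p\le n^\alpha$ for some $\alpha<1/2$. If $q/q^*\to x\in[0,\infty]$, then $\mathcal R_{n,p}(q)\to\min(1,x)$.*

Both results are proved in Appendix B. Below $q^*$, the optimal strategy is simply to run the selector of Theorem 2 with probability about $q/q^*$ and otherwise return nothing.

## 4 Revisiting Knockoffs-SPR

The guarantee in [1] has no term for the feature dimension, which may seem to conflict with Theorem 1. In fact, that guarantee fails in its own model.

Let $c\ge3$, and let the labels have symmetric noise. In this section the rate may be any $\rho\in(0,1]$. Let $\tilde y_i$ be uniform on the classes other than $y_i$. With the group penalty, the analysis in [1] represents the selection times of the original and permuted labels as

$$Z_i=\|o_i+\mathbf e_{y_i}-\mathbf e_{h_i}+\varepsilon_i\|_2,\qquad \tilde Z_i=\|o_i+\mathbf e_{\tilde y_i}-\mathbf e_{h_i}+\tilde\varepsilon_i\|_2 .$$

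Here $\mathbf e_k$ is a one-hot vector, and the errors are independent $\mathcal N(0,\sigma^2I_c)$ vectors. The offset is $o_i=x_i^\top(\beta^*-\hat\beta)$, where $\hat\beta$ is fitted on the other half of the data.

Put $W_i=Z_i\,\mathrm{sign}(Z_i-\tilde Z_i)$. In each half, the filter selects $\{i:-t\le W_i<0\}$ for the largest $t$ such that

$$\frac{1+\#\{i:0<W_i\le t\}}{\#\{i:-t\le W_i<0\}\vee1}\le\frac{c-2}{2c}\,q. \tag{6}$$

**Proposition 4 (Failure of FSR control).** *Fix $\sigma>0$ and $q\in(0,1]$.*

*(i) If $\hat\beta=\beta^*$, then $\liminf\mathrm{FSR}\ge\psi/(\psi+1-\rho)$, where $\psi=\rho(1-\theta)e^{-1/\sigma^2}$.*

*(ii) If $\rho=1$ and $\max_i\|o_i\|_2$ is bounded in probability, then $\mathrm{FSR}\to1$.*

The proof is in Appendix C. Part (i) gives a violation at every positive noise rate once $q$ is small. Part (ii) covers the fitted estimator of [1] on an intercept-only design, since the mean of any half of the fitting responses is bounded in probability by Cauchy–Schwarz.

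The proof in [1] bounds $\mathbb P(W_i>0)$ for noisy samples and then applies a martingale lemma after sorting by $|W_i|$. That step needs the bound conditionally on $|W_i|$. But when $|W_i|=Z_i$ is small, $W_i$ is almost always negative, whether or not the sample is clean.

## 5 Related Work

### 5.1 Learning with Noisy Labels

The closest lower bound is that of Massart and Nédélec [4]. They show that binary classification with bounded label noise incurs a logarithmic factor for rich classes, including half-spaces. Zhivotovskiy and Hanneke [5] describe such rates through local entropy. These results hold up to constant factors and concern predictors that label every point. Zhu et al. [6] give minimax bounds for multiclass prediction under instance-dependent noise.

Abstention can improve learning guarantees [7], [8]. Theorem 1 shows that, for clean sample selection with worst-case features, it improves neither the logarithm nor its coefficient. We know of no earlier lower bound of this kind, and no earlier sharp constant for this problem.

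### 5.2 Selection with Error Control

Yu, Wei and Jing [9] control false discoveries among test points using noisy calibration responses, and prove asymptotic optimality with a fixed classifier. The paper [10] finds the largest guaranteed yield under partially identified label shift. De Juan et al. [11] estimate noise transition matrices by minimizing a false discovery rate subject to a coverage constraint. Our limit has a different cause, namely uncertainty about the classifier, and it persists when the noise law is known. That optimal false discovery procedures may often return nothing was observed by Heller and Rosset [12].

### 5.3 Tools

Our count of nearby labelings combines McMullen's Upper Bound Theorem [13] with the sampling argument of Clarkson and Shor [14]. Hiding a signal whose information is below its entropy is the idea behind channel resolvability [15]. Lemma 5 adapts Janson's lower-tail inequality and its proof [16]. The polynomial in (4) acts as an integer Reed–Solomon code [17]. Encoding several coordinate tests in one half-space, at two dimensions per test, was suggested by the $\varepsilon$-net lower bounds of Pach and Tardos [18].

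## 6 Conclusion

Suppose that the true labels are linearly separable, wrong labels are uniform, and $1\ll p\le n^\alpha$ with $\alpha<1/2$. For worst-case features, reliably selecting one clean sample and selecting almost all of them require asymptotically the same FSR level, $q^*$. We have not determined the constant for fixed $p$ or for $p$ of order $\sqrt n$ and beyond. We also leave open whether an efficient selector can attain it.

## Appendix A: Proof of the Lower Bound

We write $\mathrm{Av}_\zeta$ for an average over $\zeta$, and reserve $\mathbb E$ for averages over the labels.

**Lemma 5.** *Let $\omega_1,\dots,\omega_n$ be independent real random variables with finite ranges. Let $\zeta$ have a law on a finite set. For each $\zeta$, let $\Phi(\zeta)\ge0$ be a nondecreasing function of $(\omega_i)_{i\in S(\zeta)}$, where $S(\zeta)\subseteq[n]$. With $\zeta'$ an independent copy of $\zeta$, put*

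$$\Gamma=\mathrm{Av}_\zeta\,\Phi(\zeta),\qquad \Delta=\mathrm{Av}_{\zeta,\zeta'}\Big[\mathbf 1\{S(\zeta)\cap S(\zeta')\ne\emptyset\}\ \mathbb E[\Phi(\zeta)\Phi(\zeta')]\Big].$$

*Then $\mathbb P(\Gamma\le\mathbb E\Gamma-t)\le\exp(-t^2/(2\Delta))$ for $t>0$.*

*Proof.* Fix $\zeta$ and $z\ge0$. Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ collects the terms whose sets meet $S(\zeta)$. Condition on the variables in $S(\zeta)$. Both $e^{-z\Gamma'}$ and $e^{-z\Gamma''}$ are nonincreasing in the remaining independent variables, so Harris's inequality shows that they are nonnegatively correlated. Also, $\Gamma''$ does not involve the conditioned variables. Hence

$$\mathbb E[\Phi(\zeta)e^{-z\Gamma}]\ge\mathbb E[\Phi(\zeta)e^{-z\Gamma'}]\;\mathbb Ee^{-z\Gamma''}\ge\big(\mathbb E\Phi(\zeta)-z\,\mathbb E[\Phi(\zeta)\Gamma']\big)\,\mathbb Ee^{-z\Gamma}.$$

Averaging over $\zeta$ gives $-\frac d{dz}\log\mathbb Ee^{-z\Gamma}\ge\mathbb E\Gamma-z\Delta$. Thus $\log\mathbb Ee^{-z\Gamma}\le-z\,\mathbb E\Gamma+z^2\Delta/2$. Apply Markov's inequality and optimize over $z$. ∎

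We now choose the constants of Section 2.2. First take $\varepsilon<1-2\alpha$ and $s$ small, then $m$ large, and then $G$ large, so that

$$(m-1)\varepsilon>2+\frac1s,\qquad\quad(1-\varepsilon)\,\frac{\tau J}{D_s}\,\frac{2G}{2G+3m}>\frac1{1+\eta}. \tag{7}$$

Then $L$ has order $\log n$, both $M$ and $R$ equal $(n/p)^{\varepsilon-o(1)}$, and $U\le mM/L=o(M)$. Since $\alpha<(1-\alpha)(1-\varepsilon)$, we have for large $n$

$$B/N=n^{-\Omega(1)},\qquad L/R=n^{-\Omega(1)},\qquad R^{m-1}\ge N^{2+1/s}. \tag{8}$$

For any $t\in[L]$, $w\in[M]$ and $g_1,\dots,g_{m-1}$, exactly one allowed value of $g_0$ gives $g(t)=w$. So every sample is planted with the same probability,

$$\chi=\frac1{N(M+U)}=(1+o(1))\frac{(c-1)BGL}n. \tag{9}$$

Conditioning on a given sample being planted fixes one $\xi_l$ and determines $g_0$ from the other coefficients. All remaining draws stay independent and uniform.

For a sample $i$ in group $(e,k)$, put $\omega_i=\omega_{j(e)k}(y_i)$. Under $\mathbb P_f$, these variables are independent, bounded and of mean one. Let $S_i(\zeta)$ be the set of planted samples other than $i$.

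**Lemma 6.** *With $\mathbb P_f$-probability tending to one, simultaneously for all $i$, both*

$$\mathrm{Av}_\zeta\Big[\prod_{i'\in S_i(\zeta)}\omega_{i'}\ \Big|\ i\text{ planted}\Big]\qquad\text{and}\qquad\mathrm{Av}_\zeta\Big[\prod_{i'\in S_i(\zeta)}\omega_{i'}\ \Big|\ i\text{ not planted}\Big]$$

*are at least $1-2/\log n$.*

*Proof.* Fix $i$. We apply Lemma 5 to a truncated product, with the sets $S_i(\zeta)$.

*Truncation.* Within a group, let $\Lambda_l$ be the product of $\omega_{i'}$ over the members of $S_i(\zeta)$ in row $l$. Define

$$\Phi_{e,k}=\min\Big\{\prod_l\Lambda_l,\ \ N^{1/s}\prod_l\min(\Lambda_l,N)\Big\},\qquad\Phi(\zeta)=\prod_{e,k}\Phi_{e,k}.$$

The function $\Phi(\zeta)$ is nondecreasing in each $\omega_{i'}$ and is at most the product in the lemma. Also $\mathbb E_f\Phi_{e,k}\le1$.

*The mean.* Fix $\zeta$ and a group, and let $\mathbb Q$ have density $\prod_l\Lambda_l$ with respect to $\mathbb P_f$. Under $\mathbb Q$ the rows are independent, and $\mathbb E_{\mathbb Q}\Lambda_l^s\le e^{sLD_s}\le N^s$. The truncation has an effect only if $\prod_l\max(1,\Lambda_l/N)>N^{1/s}$. By Markov's inequality with exponent $s$, this event has $\mathbb Q$-probability at most

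$$\frac1N\prod_l\big(1+N^{-s}\,\mathbb E_{\mathbb Q}\Lambda_l^s\big)\le\frac{2^G}N.$$

Hence $\mathbb E_f\Phi_{e,k}\ge1-2^G/N$. The groups are independent, so $\mathbb E_f\Phi(\zeta)\ge1-O(B/N)$ for every $\zeta$.

*The overlap.* Draw $\zeta$ and $\zeta'$ independently, either both unconditionally or both conditionally on $i$ being planted. Call a sample *shared* if it lies in $S_i(\zeta)\cap S_i(\zeta')$. For each group put

$$\Delta_{e,k}=\mathrm{Av}_{\zeta,\zeta'}\big[\mathbf 1\{\text{the group contains a shared sample}\}\ \mathbb E_f[\Phi_{e,k}\Phi'_{e,k}]\big].$$

A group without a shared sample has $\mathbb E_f[\Phi_{e,k}\Phi'_{e,k}]\le1$. Summing over the nonempty set of groups that do contain one gives

$$\Delta\le\prod_{e,k}(1+\Delta_{e,k})-1. \tag{10}$$

We split $\Delta_{e,k}$ according to whether the two polynomials coincide.

Suppose $g\ne g'$. They agree at fewer than $m$ points, so fewer than $Gm$ samples are shared, and $\mathbb E_f[\Phi_{e,k}\Phi'_{e,k}]=O(1)$. In an unconditioned group, sharing requires $\xi_l=\xi'_l$ for some $l$, which has probability at most $G/N$.

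In the conditioned group there is one more possibility. If $i$ has coordinates $t$ and $w$, its own row can contain a shared sample only if $g(t')=g'(t')$ for some $t'\ne t$. Here

$$g(t')=w+\sum_{d\ge1}g_d\,(t'^d-t^d)$$

is injective in $g_1$, so this has probability at most $L/R$.

Suppose $g=g'$. This event has probability at most $R^{-(m-1)}$ and is independent of $\xi$ and $\xi'$. Bound $\Phi_{e,k}$ by the second term of its minimum and $\Phi'_{e,k}$ by the first. This gives

$$\mathbb E_f[\Phi_{e,k}\Phi'_{e,k}]\le N^{1/s}\prod_l\mathbb E_f[\min(\Lambda_l,N)\Lambda'_l]\le N^{1/s}\prod_lN^{\mathbf 1\{\xi_l=\xi'_l\}}.$$

On averaging over $\xi$ and $\xi'$, each free row contributes at most $2$, and the conditioned row, if present, contributes $N$. By (8), this case adds at most $2^GN^{1+1/s}R^{-(m-1)}=O(1/N)$.

Thus $\Delta_{e,k}=O(1/N)$ in every unconditioned group, and $\Delta_{e,k}=O(1/N+L/R)$ in the conditioned one. By (8) and (10), $\Delta=n^{-\Omega(1)}$.

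Conditioning on $i$ *not* being planted multiplies the probability of each $\zeta$ by at most $1/(1-\chi)\le2$. So in that case $\Delta$ is at most four times its unconditional value.

Apply Lemma 5 with $t=1/\log n$. Each of the $2n$ required inequalities fails with probability at most $\exp(-n^{\Omega(1)})$, uniformly in $i$. A union bound finishes the proof. ∎

### A.1 Proof of Theorem 1

Draw $\zeta$ and take $h^\zeta$ as the true labeling. Use the noise rate $\tau$ on planted samples and $\rho$ elsewhere. For each $\zeta$ this is a law of the form (1), so a $q$-valid selector has FSR at most $q$ under the mixture.

Given $\zeta$, the labels have density $\prod_{i'\text{ planted}}\omega_{i'}$ with respect to $\mathbb P_f$. Therefore

$$q\ge\mathbb E_f\left[\frac{\sum_{i\in\hat{\mathcal C}}F_i(y)}{|\hat{\mathcal C}|\vee1}\right],\qquad F_i(y)=\mathrm{Av}_\zeta\Big[\mathbf 1\{y_i\ne h_i^\zeta\}\prod_{i'\text{ planted}}\omega_{i'}\Big]. \tag{11}$$

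Work on the event of Lemma 6. If $y_i\ne f_i$, then $y_i$ is wrong whenever $i$ is not planted. So $F_i(y)\ge1-o(1)\ge q^*$.

If $y_i=f_i$, then $y_i$ is wrong whenever $i$ is planted, and $\omega_i=\tau\theta/a$. By (9), and because $p\to\infty$,

$$F_i(y)\ge(1-o(1))\,\chi\,\frac{\tau\theta}a=(1-o(1))\,(1-\varepsilon)\,\frac{\tau J}{D_s}\,\frac{2G}{2G+3m}\,q^*.$$

By (7), for large $n$ we have $F_i(y)\ge q^*/(1+\eta)$ for every $i$ on this event. Now (11) yields

$$q\ge\frac{q^*}{1+\eta}\big(\mathbb P_f(\hat{\mathcal C}\ne\emptyset)-o(1)\big),$$

where the $o(1)$ depends on neither $q$ nor the selector. ∎

## Appendix B: Proof of Attainability

**Lemma 7.** *For $j\ne k$ we have $\omega_{jk}(k)\ge1$, and $\sum_y\pi_k^r(y)\log\omega_{jk}(y)\ge Jr$ for all $r\in[0,\bar\rho]$.*

*Proof.* First, $\omega_{jk}(k)=(1-\tau)/b\ge1$. The difference between the two sides of the second inequality is affine in $r$. It equals $\log\omega_{jk}(k)\ge0$ at $r=0$, and it vanishes at $r=\tau$. This covers the case $\tau=\bar\rho$. Otherwise $\tau=1-b$, so the difference also vanishes at $r=0$ and is identically zero. ∎

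**Lemma 8.** *There is $C\ge1$, depending only on $c$, with the following property. For all integers $2p\le d\le n$ and all $f\in\mathcal H(X)$, we have $\log|\mathcal H|\le Cp\log(n/p)$ and*

$$\log\#\{h\in\mathcal H:\mathrm{dist}(h,f)\le d\}\le\tfrac12(c-1)p\log(n/p)+Cp\log(d/p).$$

*Proof.* Normalize $\beta_c=0$, so that $\beta\in\mathbb R^D$ with $D=(c-1)p$. Each $h\in\mathcal H$ is realized on an open set. So it has a witness $\beta$ lying on none of the hyperplanes $x_i^\top(\beta_k-\beta_{k'})=0$.

For $F\ge D$, an arrangement of at most $F$ hyperplanes in $\mathbb R^D$ has at most $(eF/D)^D$ cells. Hence $\mathcal H$ has at most $(ec^2d/D)^D$ restrictions to any set of at most $d$ samples. Taking $d=n$ gives the first claim.

For the second claim, consider the $F=(c-1)n$ constraints $x_i^\top(\beta_{f_i}-\beta_k)\ge0$ with $k\ne f_i$. If $\mathrm{dist}(h,f)\le d$, the witness of $h$ violates at most $(c-1)d$ of them. The violated set determines where $h$ differs from $f$. It therefore suffices to count violated sets and multiply by $(ec^2d/D)^D$.

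Perturb the constraints into affine half-spaces in general position, keeping the signs at all witnesses. Every cell then has a vertex, and every vertex touches $2^D$ cells. So there are at most $2^D\mathcal V$ violated sets, where $\mathcal V$ is the number of vertices that strictly violate at most $(c-1)d$ constraints.

Keep each constraint independently with probability $p/d\le1/2$. A vertex counted by $\mathcal V$ is a vertex of the resulting polyhedron if its $D$ defining constraints are kept and its violated constraints are dropped. This has probability at least

$$(p/d)^D(1-p/d)^{(c-1)d}\ge\big(p/(4d)\big)^D.$$

The Upper Bound Theorem [13] implies that a $D$-dimensional polytope with at most $F+1$ facets has at most $2\binom{F+1}{\lfloor D/2\rfloor}$ vertices. This bound also covers our polyhedron: if it has a vertex, one more half-space makes it bounded without removing any vertex. Taking expectations,

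$$\mathcal V\le2\,(4d/p)^D\big(2e(F+1)/D\big)^{D/2}.$$

Since $F/D=n/p$ and $d/p\ge2$, the claim follows. ∎

### B.1 Proof of Theorem 2

Choose $\epsilon\in(0,1)$ with $(1+\epsilon)/(1-\epsilon)^3<1+\eta$. Since $\pi_k^\tau\ne\pi_j^\rho$, strict concavity gives $\sum_y\pi_j^\rho(y)\omega_{jk}(y)^{1-\epsilon}<1$. Choose constants $\delta,\kappa>0$ such that

$$\sum_y\pi_j^\rho(y)\,\omega_{jk}(y)^{1-\epsilon}+\delta\max_y\omega_{jk}(y)\le e^{-\kappa}. \tag{12}$$

All estimates below are uniform in $X$ and $\mu$.

**Validity.** Let $\lambda=(1-\epsilon)J/\theta$ and

$$\varphi(y)=\lambda\mathbf 1\{y=j\}-\log\omega_{jk}(y).$$

By Lemma 7, $\varphi(k)\le0$, and $\varphi$ has mean at most $-\epsilon J\bar\rho<0$ under $\pi_k^{\bar\rho}$. So for a small constant $z>0$, the inequality $\sum_y\pi_k^r(y)e^{z\varphi(y)}\le1$ holds at $r=0$ and at $r=\bar\rho$. The left side is affine in $r$, so the inequality holds on all of $[0,\bar\rho]$.

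Fix any law (1), with true labeling $h$. The number of wrong labels in $\mathcal C_0$ is

$$V=\#\{i\in T:h_i\ne\hat f_i,\ y_i=\hat f_i\}.$$

Thus $\lambda V-A(h)$ is the sum of $\varphi(y_i)$ over trusted indices with $h_i\ne\hat f_i$, where $(j,k)=(\hat f_i,h_i)$. Trust is decided before $y_i$ is read. Successive conditioning therefore gives $\mathbb Ee^{z(\lambda V-A(h))}\le1$, and hence $\mathbb E(\lambda V-A(h))_+\le1/z$.

A nonempty output satisfies (5). Since $K_0\to\infty$, for large $n$ we obtain

$$\mathrm{FSR}\le\frac{\frac{1+\epsilon}{1-\epsilon}K_0+\frac1z}{\lambda(1-\epsilon)an}=\Big(\frac{1+\epsilon}{(1-\epsilon)^3}+o(1)\Big)q^*\le(1+\eta)q^*.$$

**Size of the candidate set.** We now work under $\mathbb P_\mu$. Given $f$, for an index with $h_i\ne f_i$,

$$\mathbb E\Big[\big(\sqrt{a/b}\big)^{\mathbf 1\{i\in I\}(\mathbf 1\{y_i=h_i\}-\mathbf 1\{y_i=f_i\})}\Big]=1-\frac{(\sqrt a-\sqrt b)^2}u .$$

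The pilot agrees with at least as many labels in $I$ as $f$ does. Markov's inequality and a union bound over $\mathcal H$ give

$$\mathbb P_\mu\big(\mathrm{dist}(\hat f,f)\ge d\big)\le\exp\big(K-d(\sqrt a-\sqrt b)^2/u\big).$$

Hence $\mathbb E_\mu\,\mathrm{dist}(\hat f,f)=O(uK)$.

The conditional probabilities in Step ii) have expected sum at most $\mathbb E_\mu\,\mathrm{dist}(\hat f,f)$. So the expected number of untrusted indices outside $I$ is $O(uK/\delta)=o(d_0)$.

Every clean sample belongs to $\mathcal C_0$ unless it is in $I$, is untrusted, or has $\hat f_i\ne f_i$. Each of these sets has expected size $o(n)$. With probability tending to one, $\mathcal C_0$ therefore contains $(1-o(1))an$ clean samples, and the first condition of (5) holds.

**The check on rivals.** Let $n(h)=\#\{i\in T:h_i\ne\hat f_i\}$. At a trusted index, the conditional law of $y_i$ given the past is a mixture with weight at least $1-\delta$ on $\pi^\rho_{\hat f_i}$. By (12) and successive conditioning, for each $h$,

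$$\mathbb E_\mu\big[e^{(1-\epsilon)A(h)+\kappa n(h)}\ \big|\ I,y_I\big]\le1. \tag{13}$$

The set of $h$ with $\mathrm{dist}(h,\hat f)\le d_0$ is determined by $(I,y_I)$ and has at most $e^{K_0}$ members. By (13), the probability that one of them violates (5) is at most $e^{-\epsilon K_0}\to0$.

It remains to treat distant rivals. For $u\ge4$, Hoeffding's inequality shows that every pair in $\mathcal H$ at distance greater than $d_0$ differs on at least $d_0/2$ indices outside $I$, except with probability $e^{2K-d_0/8}\to0$. With probability tending to one, at most $d_0/4$ indices outside $I$ are untrusted. On these two events, every $h$ with $\mathrm{dist}(h,\hat f)>d_0$ has $n(h)\ge d_0/4$. By (13),

$$\mathbb P_\mu\big(\exists\,h:\ A(h)\ge0,\ n(h)\ge d_0/4\big)\le e^{K-\kappa d_0/4}\to0 .$$

So (5) holds with probability tending to one. For large $n$, the selector satisfies $\sum_f\mu(f)\,\mathrm{Rec}(f)\ge1-\eta$.

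**Removing the prior.** Selectors are Markov kernels between two finite sets, and the $(1+\eta)q^*$-valid ones form a compact convex set. The average recall is bilinear in the selector and $\mu$. By the minimax theorem,

$$\max_{\text{valid selectors}}\ \min_{f}\mathrm{Rec}(f)=\min_\mu\ \max_{\text{valid selectors}}\ \sum_f\mu(f)\,\mathrm{Rec}(f)\ge1-\eta .$$

This proves the theorem. ∎

### B.2 Proof of Corollary 3

Under $\mathbb P_f$, the number of clean samples is binomial with mean $an$. Hence

$$\mathrm{Rec}(f)\le\mathbb P_f(\hat{\mathcal C}\ne\emptyset)+\frac1{a\sqrt n},$$

and also $\mathrm{Rec}(f)\le1$. Theorem 1, with $\eta\downarrow0$, gives $\limsup\mathcal R_{n,p}(q)\le\min(1,x)$.

Conversely, run the selector of Theorem 2 with probability $\min\{1,q/((1+\eta)q^*)\}$, and otherwise return the empty set. This multiplies both FSR and recall by that probability. Letting $\eta\downarrow0$ gives the matching bound. ∎

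## Appendix C: Proof of Proposition 4

We first show that, in both cases, the selection is nonempty with probability tending to one. Work in one half of the data, and put $k_0=\lceil2c/((c-2)q)\rceil$.

The means of the Gaussian vectors defining the $Z_i$ are uniformly bounded in probability. So the $k_0$ smallest $Z_i$ tend to zero in probability. Condition on $\hat\beta$, the labels, the permuted labels and all the $Z_i$. Because the Gaussian density is bounded, the conditional probability that $\tilde Z_i\le t$ is $O(t^c)$, uniformly in $i$. With probability tending to one, the $k_0$ smallest $Z_i$ therefore all have $W_i<0$. At the largest of these values, the ratio in (6) equals $1/k_0$, and the selection is nonempty.

If $\rho=1$, every selected label is wrong. This proves (ii).

For (i), let $\phi_0$ and $\phi_1$ be the densities of $\|\varepsilon_i\|_2$ and $\|\gamma+\varepsilon_i\|_2$, where $\|\gamma\|_2^2=2$. With $\mathbf v$ uniform on the unit sphere, Jensen's inequality gives

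$$\frac{\phi_1(t)}{\phi_0(t)}=e^{-1/\sigma^2}\,\mathbb E\,e^{t\langle\gamma,\mathbf v\rangle/\sigma^2}\ge e^{-1/\sigma^2}.$$

For a clean sample, $(Z_i,\tilde Z_i)$ has density $\phi_0(t)\phi_1(\tilde t)$. For a noisy sample, the permuted label is also wrong with probability $1-\theta$, so the density is at least $(1-\theta)\phi_1(t)\phi_1(\tilde t)$.

The samples are independent. Given all the pairs $(Z_i,\tilde Z_i)$, each sample is therefore noisy with probability at least $\psi/(\psi+1-\rho)$. The selection depends only on these pairs and an independent split, so

$$\mathrm{FSR}\ge\frac\psi{\psi+1-\rho}\,\mathbb P(\hat{\mathcal C}\ne\emptyset).$$

This proves (i). The FSR here is an average over the mean shifts $\mathbf e_{y_i}-\mathbf e_{h_i}$, so the same lower bound holds for some fixed choice of them. ∎
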